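# Estimating Every Trace Functional of a Quantum State in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Zhang asked whether quantum entropy can be estimated in time linear in its sample complexity. We prove that almost linear time suffices for every functional $\operatorname{tr}f(\rho)$. Let $f$ be any bounded function, and suppose that some measurement on $n$ copies estimates $\operatorname{tr}f(\rho)$ within $\varepsilon$ for all $d$-dimensional states. Then, for every constant $\gamma>0$, a circuit of $O(n^{1+\gamma}\log d)$ one- and two-qubit gates estimates it within $O(\varepsilon)$. The constants depend only on $\gamma$, and no quantum random-access memory is used.

This gives almost time-optimal estimators for the von Neumann and Tsallis entropies at every accuracy, and for Rényi entropies of every fixed order at constant accuracy. The main tool runs many density matrix exponentiations coherently on one shared set of samples, at almost the cost of running one.

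## 1 Introduction

A *trace functional* of a state $\rho$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ is a quantity $\operatorname{tr}f(\rho)=\sum_if(\lambda_i)$. Examples include the von Neumann entropy, the moments $\operatorname{tr}\rho^\alpha$, and the trace distance and fidelity to the maximally mixed state.

The sample complexities of the standard examples are now known up to logarithmic factors [AISW20, CGW26, CW26, Wan26]. Much less is known about time. An optimal measurement on $n$ copies can always be based on weak Schur sampling, for which the best dimension-free gate bound we know is $\widetilde O(n^{5/2})$ [RRZ26]. Wang and Zhang [WZ24] avoided Schur sampling with their *samplizer*. Their estimators run in time linear in the number of samples they use, but that number is polynomially larger than optimal, except for the von Neumann entropy at constant accuracy. This leaves the following question.

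> *Is there any trace functional whose estimation needs polynomially more time than samples?*

### 1.1 Main results

The answer is no, up to a constant factor in the error. As in [WZ24], time means the number of one- and two-qubit gates and one-qubit measurements.

**Theorem 1.1.** *For every $\gamma>0$ there is a constant $C$ with the following property. Let $f:[0,1]\to\mathbb R$ be bounded and let $d\ge2$, $n\ge1$, $\varepsilon>0$. Suppose that some measurement on $n$ copies estimates $\operatorname{tr}f(\rho)$ within $\varepsilon$ with probability at least $2/3$, for every $d$-dimensional $\rho$. Then some circuit estimates it within $C\varepsilon$ with probability at least $2/3$, using at most $Cn^{1+\gamma}$ copies and time $Cn^{1+\gamma}\log d$.*

No smoothness of $f$ is assumed, and the original measurement need not be known. The circuit is computed in polynomial time from $n,d,\varepsilon$ and $\operatorname{poly}(n)$ values of $f$. Its output specifies the estimate as a known offset plus a multiple of $\varepsilon$. Since a circuit must touch the copies it uses, the exponent is optimal up to $\gamma$.

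**Corollary 1.2.** *For fixed $\alpha$ and $\gamma$, each task in Table 1 can be solved in time $O(T^{1+\gamma}\log d)$, where $T$ is the entry in the middle column.*

| Entropy | Optimal samples $T$ | Time in [WZ24] |
|---|---|---|
| von Neumann | $d^2/\varepsilon+1/\varepsilon^2$ | $d^2/\varepsilon^5$ |
| Tsallis, $0<\alpha<1$ | $d^{1+1/\alpha}/\varepsilon^{1/\alpha}+d^{2-2\alpha}/\varepsilon^2$ | not treated |
| Tsallis, $\alpha>1$, large $d$ | $\varepsilon^{-\max\{2,\,2/(\alpha-1)\}}$ | not treated |
| Rényi, $0<\alpha<1$ | $d^{1+1/\alpha}$ | $d^{4/\alpha-2}$ |
| Rényi, non-integer $\alpha>1$ | $d^2$ | $d^{4-2/\alpha}$ |
| Rényi, integer $\alpha\ge2$ | $d^{2-2/\alpha}$ | $d^{4-2/\alpha}$ ($d^2$ if $\alpha=2$) |

*Table 1. Logarithmic factors are omitted, and the Rényi rows are for constant $\varepsilon$. The sample complexities are collected in [CW26, Table 1].*

### 1.2 Techniques

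**Smooth functionals.** In density matrix exponentiation [LMR14], a probe undergoes a weak swap with each sample in a stream. Averaging runs on separate samples multiplies the cost of one run by the number of runs. We instead send many probes through the same samples and measure one joint observable. For eigenvalues below $1/d$, we replace the swap by the projector onto a maximally entangled state, which gives finer resolution.

**Sharing the samples cheaply.** Two obstacles arise. Operations on different probes do not commute, and there are far too many probe–sample gates to apply one by one. The Yang–Baxter equation shows that the commutators are small to all orders. For the gate count, we prove that mean-field Hamiltonians on $m$ sites can be simulated with $m^{1+\gamma}$ local operations (Theorem 3.3). A single product-formula scheme serves both purposes.

**Arbitrary functionals.** A lower-bound argument shows that any $f$ that can be estimated from $n$ copies splits into a few smooth pieces. Each piece is just smooth enough for our estimator to handle in time $n^{1+\gamma}$.

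### 1.3 Related work

The closest work on time complexity is [WZ24]. Our variance formula is a Poissonized, ordered form of the quantum Hoeffding decomposition [GB10]. Chen, Gao and Wang [CGW26] used that decomposition to bound variances by derivatives, as we do.

Lemma 5.2(b) is a variant of the $\chi^2$ calculation of O'Donnell and Wright [OW21] and of the moment-matching bounds in [Wan26, FOW26]. The connection with local polynomial approximation comes from classical estimation [WY16, HJW18].

The circuit constructions draw on geometric-phase gates [SM00], rarely excited control qubits [CGM+09], commutator product formulas [CW13], and the error analysis of [CST+21].

### 1.4 Discussion

Several questions remain open.

1. Can $n^\gamma$ be replaced by a polylogarithm, and $C\varepsilon$ by $\varepsilon$?
2. Rényi entropy requires *relative* error in $\operatorname{tr}\rho^\alpha$. Our bounds for it are optimal in $d$, but not for every small $\varepsilon$. Can this gap be closed?
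3. Does Theorem 1.1 extend to non-additive functions of the spectrum, or to states with a promised rank?

### 1.5 Organization

Section 2 assembles the estimator. Section 3 develops the circuit tools, Section 4 treats smooth functionals, and Section 5 proves the decomposition.

## 2 Overview

### 2.1 Preliminaries

We write $P$ for the swap, $\Phi$ for the projector onto $D^{-1/2}\sum_y|yy\rangle\in\mathbb C^D\otimes\mathbb C^D$, and $\operatorname{Re}K=(K+K^\dagger)/2$. The notation $x\lesssim y$ means $x=O(y)$, with constants that may depend on $\gamma$.

In Sections 3 and 4, $S$ is a large parameter and $L=S^\gamma$. We write $x\preceq y$ if $x\lesssim L^cy$ for an *absolute* constant $c$. Such factors are absorbed at the end by rescaling $\gamma$. A quantity is *negligible* if it can be made $O(S^{-c})$, for any prescribed $c$, by increasing constant orders of approximation. Doing so never changes the exponent hidden in $\preceq$.

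We use phase estimation and three standard facts.

- **Routing** [BBG+13]. Reversible sorting networks sort or route $m$ records of $q$ qubits, with destinations in superposition, using $mq\operatorname{polylog}m$ gates.
- **Designs** [BHH16]. For constant $k$ and $D$ a power of two, there is a random circuit $U$ of size $\operatorname{polylog}D$ with $\mathbb E\,(U^\dagger|y\rangle\langle y|U)^{\otimes k}\le2\,k!\,D^{-k}I$ for every $y$.
- **Whitney's theorem** [Whi59]. If all equally spaced differences of order $J+1$ of a bounded function on an interval are at most $\delta$ in absolute value, then the function is within $O_J(\delta)$ of a polynomial of degree at most $J$. One may therefore use its interpolant at equally spaced nodes.

**Definition 2.1.** Fix a large constant $R$, and put $p(a)=\min\{1,da\}$. For $0<b\le a\le8$, a function $g(t)=t\,h(t)$ is *$(a,b,A)$-smooth* if the real function $h\in C^R(\mathbb R)$ is supported in $[-a,a]$ and
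$$|h^{(j)}|\le(A/a)\,b^{-j}\qquad(0\le j\le R).$$
Its *cost* at accuracy $\varepsilon$ is $p(a)\,b^{-2}(1+A^2/\varepsilon^2)$.

### 2.2 The general estimator

> **Algorithm 1.**
> 1. Write $f=f_{\rm aff}+f_{\rm top}+\sum_ig_i+e$ as in Theorem 5.1.
> 2. Estimate each $\operatorname{tr}g_i(\rho)$ within $\varepsilon/\log^2n$ by Theorem 4.1, taking a median of $O(\log n)$ runs.
> 3. Run Lemma 4.5 to obtain an estimate $\hat\lambda_1$. If it reports $\lambda_1<0.99$, set $\hat\lambda_1=0$.
> 4. Output the sum of the estimates in Step 2, the known number $\operatorname{tr}f_{\rm aff}(\rho)$, and $f_{\rm top}(\hat\lambda_1)$.

*Proof of Theorem 1.1.* We may assume that $n$ exceeds a constant depending on $\gamma$. By Theorem 5.1 there are $O(\log^2n)$ pieces $g_i$, each of cost $O(n^{1+2\gamma})$, and $|\operatorname{tr}e(\rho)|\lesssim\varepsilon$. Moreover $\operatorname{tr}f_{\rm top}(\rho)=f_{\rm top}(\lambda_1)$. Step 3 determines this value within $O(\varepsilon)$, using a table of $O(\sqrt n)$ entries. A union bound and a rescaling of $\gamma$ finish the proof. ∎

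### 2.3 Entropy estimators

*Proof of Corollary 1.2.* The first three rows follow from Theorem 1.1, applied at accuracy $\varepsilon/C$. So does the fourth, since $\operatorname{tr}\rho^\alpha\ge1$ for $\alpha<1$.

For $\alpha>1$, go through $\tau=1,\frac12,\frac14,\dots$, maintaining $\lambda_1\le\tau$. Estimate $\operatorname{tr}\rho^\alpha$ within $c\varepsilon\tau^\alpha$, for a small constant $c$ and with amplified confidence. If the estimate is at least $\frac12(\tau/2)^\alpha$, it has relative error $O(c\varepsilon)$, and we stop. Otherwise $\operatorname{tr}\rho^\alpha\le(\tau/2)^\alpha$, and we continue. Since $\operatorname{tr}\rho^\alpha\ge d^{1-\alpha}$, we always have $\tau\ge d^{1/\alpha-1}$.

For integer $\alpha$, a smooth cutoff of $t^\alpha$ is $(2\tau,2\tau,O(\tau^\alpha))$-smooth. Its cost is $O(d^{2-2/\alpha}/\varepsilon^2)$.

For non-integer $\alpha$, discard the range $t\le c'\tau(\varepsilon/d)^{1/\alpha}$, with $c'$ small, and split the rest into dyadic $(a,a,O(a^\alpha))$-smooth pieces. Each has cost $O(d^2/\varepsilon^{1/\alpha}+d^{2-2/\alpha}/\varepsilon^2)$. Theorem 4.1 applies in both cases. ∎

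## 3 Parallel Density Matrix Exponentiation

### 3.1 A commutator scheme

An *agent* $g$ consists of a flag qubit and a workspace with a fixed state $\xi_g$. Put $|\bot\rangle=|0\rangle|\xi_g\rangle$ ("idle") and $|\star\rangle=|1\rangle|\xi_g\rangle$.

Let $\Pi$ be a unitary on the agents and a target system. Assume that it preserves every flag, ignores the workspace of any agent with flag $0$, and is the identity when all flags are $0$. Let $K_g=\langle\star|_g\Pi|\star\rangle_g$, with all other agents idle. For weights $0\le w_g\le1$, we wish to simulate
$$H=\sum_gw_g\operatorname{Re}K_g .$$
Define
$$\mathcal A=\sum_g\sqrt{w_g}\,|\star\rangle\langle\bot|_g,\qquad\mathcal X_\zeta=\zeta\mathcal A-\bar\zeta\mathcal A^\dagger,\qquad\mathcal Y_\zeta=\Pi^\dagger\mathcal X_\zeta\Pi .$$
For $0<s\le1$, a *pulse* is $e^{s\mathcal X_\zeta}$ or $e^{s\mathcal Y_\zeta}$ with $|\zeta|=O(1)$. It costs one rotation per agent and at most two uses of $\Pi^{\pm1}$. To control a pulse, it is enough to control the rotations. A state is *reachable* if it arises from an all-idle unit vector by $O(1)$ pulses.

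**Lemma 3.1.** *Let $\kappa\ge2$ be a constant.*

*(a) A fixed product of $O(1)$ pulses implements $e^{4is^2H}$ on all-idle inputs with error $O(s^{\kappa+1}\max\|\mathcal C\psi\|)$. Here $\psi$ ranges over reachable states, and $\mathcal C$ over nested commutators of at most $2\kappa$ operators $\mathcal X_\zeta,\mathcal Y_\zeta$ with $|\zeta|=1$.*

*(b) Let $Q_g$ be projectors on distinct agents that commute with $\Pi$ and annihilate $|\bot\rangle$. Every reachable $\psi$ satisfies*
$$\Big\|\prod_gQ_g\psi\Big\|\le\prod_gO\big(s\sqrt{w_g}\,\|Q_g|\star\rangle\|\big).$$

The proof uses a remainder estimate in the style of [CST+21].

**Lemma 3.2.** *Let $E_1,\dots,E_r$ be anti-Hermitian, with degrees $k_i\in\{1,\dots,\kappa\}$. Suppose that*
$$V(t)=e^{t^{k_r}E_r}\cdots e^{t^{k_1}E_1}=I+O(t^{\kappa+1}).$$
*Then $\|(V(s)-I)\psi\|\lesssim rs^{\kappa+1}\max\|\mathcal CU\psi\|$ for $s\le1$. Here $U$ is an initial part of the product at a time $t\le s$, with its last factor possibly shortened. The operator $\mathcal C$ is a sum of nested commutators of the $E_i$, of one total degree in $(\kappa,2\kappa]$, with coefficient $O(1)$ for each index sequence.*

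*Proof.* With $Z_i=t^{k_i}E_i$,
$$V^\dagger V'=Z_1'+e^{-Z_1}\big(Z_2'+e^{-Z_2}(\cdots)e^{Z_2}\big)e^{Z_1}.$$
Work from the inside out. At each conjugation, expand every homogeneous term by Taylor's formula. Keep the terms of total degree at most $\kappa$ and set aside the integral remainder. Each step sets aside at most $\kappa$ averages of operators $t^{j-1}U^\dagger\mathcal CU$, with $\kappa<j\le2\kappa$.

What is kept at the end is a polynomial in $t$ of degree less than $\kappa$. It vanishes because $V^\dagger V'=O(t^\kappa)$. Integrating $\|V^\dagger V'\psi\|$ gives the claim. ∎

*Proof of Lemma 3.1.* (a) With $\mathcal B=\Pi^\dagger\mathcal A\Pi$,
$$\Lambda:=[\mathcal X_i,\mathcal Y_1]-[\mathcal X_1,\mathcal Y_i]=2i\big([\mathcal A^\dagger,\mathcal B]-[\mathcal A,\mathcal B^\dagger]\big).$$
This operator preserves the all-idle subspace and equals $4iH$ there.

The free nilpotent Lie group of step $\kappa$ is generated by the one-parameter subgroups of its generators. Write $e^\Lambda$ as a finite product of their elements, and rescale the generators by $s$. This gives a product of pulses equal to $e^{s^2\Lambda}+O(s^{\kappa+1})$. Apply Lemma 3.2 to this product, with $e^{-t^2\Lambda}$ added as the factor that acts first.

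(b) Let $U_g$ be the factor of $e^{s\mathcal X_\zeta}$ on agent $g$. The range of $U_g-I$ lies in the span of $|\bot\rangle$ and $|\star\rangle$, so
$$\|Q_g(U_g-I)\|\le s|\zeta|\sqrt{w_g}\,\|Q_g|\star\rangle\|.$$
Expand $\prod_g(Q_g+Q_g(U_g-I))$ and induct on the number of pulses, for all subsets of agents at once. ∎

To implement $e^{itH}$ for $0<t\le1$, we repeat the product in (a) $\lceil L\rceil$ times, with $s^2=t/(4\lceil L\rceil)$.

### 3.2 Mean-field Hamiltonians

**Theorem 3.3.** *Let $k$ be constant. Consider $m\le\operatorname{poly}(S)$ sites of at most $q$ qubits each, and*
$$H=m^{-(k-1)}\sum_{\tau\in[m]^k}\operatorname{Re}K_\tau ,$$
*where $K_\tau$ acts on the sites listed in $\tau$. Suppose that a circuit of size $q$, given $\tau$ and those sites, applies a block-encoding of $K_\tau$. Then $e^{iH}$ can be implemented with negligible error using $\preceq mq$ gates.*

*Proof.* Put $\Xi=m^{k-1}$. Agent $g\in[m]$ has weight $1$. Its workspace holds block-encoding ancillas and the uniform superposition of the $\Xi$ tuples that begin with $g$. Let $\Pi$ apply the block-encodings of the flagged agents in order.

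A *configuration* $c$ is the set of tuples held by flagged agents. Two tuples are adjacent if they share a site. Call $c$ *sparse* if its connected components have at most $r_0$ tuples, where $r_0$ is a constant.

There are $O(m\,\Xi^{r_0+1})$ connected sets of $r_0+1$ tuples. By Lemma 3.1(b), a reachable state is non-sparse with probability $O(mL^{-r_0-1})$, which is negligible.

On sparse configurations, $\Pi$ costs $mq\operatorname{polylog}m$ gates. Indeed, $O(r_0)$ sorts compute, for each tuple, the length of the longest increasing chain of adjacent tuples ending at it. Tuples with equal values are disjoint, so their sites can be routed to their agents simultaneously.

It remains to bound a nested commutator $\mathcal C$ of length $j$. Each generator is a sum over $\tau$ of terms of norm at most $\Xi^{-1/2}$ that insert or delete $\tau$. Such a term acts only on the component of $\tau$. Hence a sequence $(\tau_1,\dots,\tau_j)$ contributes on input $c$ only if its members lie in one component of $c\cup\{\tau_1,\dots,\tau_j\}$.

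For sparse $c$, there are $O(m\,\Xi^i)$ such sequences with exactly $i$ distinct tuples outside $c$. To see this, explore the component from one site: each new tuple must meet one of $O(1)$ sites already found.

Give $c$ the weight $\omega(c)=\Xi^{-|c|/2}$. A sequence leading from $c$ to $c'$ makes $(j+|c'|-|c|)/2\ge i$ insertions. Therefore
$$\sum_{c'}\|\mathcal C_{c'c}\|\,\frac{\omega(c')}{\omega(c)}\lesssim\sum_{i\le j}m\,\Xi^i\,\Xi^{-i}\lesssim m .$$
The configurations $c'$ that occur also have bounded components, and $\mathcal C$ is anti-Hermitian. So the transposed bound holds too. By the Schur test, $\mathcal C$ has norm $O(m)$ on sparse inputs.

Its full norm is $O(m^j)$. Taking $r_0$ large in terms of $\kappa$ thus gives $\|\mathcal C\psi\|\lesssim m$ for reachable $\psi$. By Lemma 3.1(a), the total error is negligible. ∎

### 3.3 Many probes on the same samples

Consider $W$ probes and $M$ samples. Probe $g$ carries $O(\log S)$ control bits, which specify an angle $\theta_g$ and an interval $I_g$ of samples. A *grid* takes the probes in order, and applies a gate between probe $g$ and each sample $s\in I_g$ in order. There are two types.

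- **Swap grid.** The systems have dimension $d$, and the gates are $e^{i\theta_gP_{gs}}$ with $|\theta_g|\le\theta\le1/L$. Put $m=\lfloor1/(L\theta)\rfloor$.
- **Projector grid.** The systems have dimension $D$, a power of two, and the gates are $e^{i\theta_g\Phi_{gs}}$ with $|\theta_g|\le\varphi\le L^{-3}$. Put $\ell=\lceil(L\varphi)^{-1/2}\rceil$ and $m=\lfloor D\ell/L\rfloor$.

**Lemma 3.4.** *If $W,M,m\le\operatorname{poly}(S)$, a grid and its inverse can be implemented with negligible diamond-norm error using $\preceq(W+m)(M+m)\,m^{-1}\log d$ gates.*

*Proof.* Gates on disjoint pairs commute, so the grid factors into $m\times m$ tiles. We implement one tile with $\preceq m\log d$ gates.

Write the tile as $G(1)$, where $G(t)=\prod_ee^{tE_e}$ and $e$ ranges over probe–sample pairs. By the Baker–Campbell–Hausdorff formula, there are Lie polynomials $\Omega_j$ of degree $j$ with
$$e^{-t^\kappa\Omega_\kappa}\cdots e^{-t\Omega_1}G(t)=I+O(t^{\kappa+1}).$$
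The coefficient of $E_{e_1}\cdots E_{e_j}$ in $\Omega_j$ depends only on the relative order of $e_1,\dots,e_j$, as one sees by setting the other variables to zero. It is therefore bounded and easy to compute.

A *connected sum* of degree $j$ is a sum of such monomials, with $O(1)$ coefficients, in which the pairs $e_i$ form a connected graph. Nested commutators on disconnected graphs vanish. So each $\Omega_j$, and each operator $\mathcal C$ arising from Lemma 3.2, is a connected sum. It suffices to show that connected sums have norm $O(mL^{-j})$, and to implement each $e^{\Omega_j}$.

*Swap grid.* A connected sum has $O(m^{j+1})$ terms, each of norm $O((Lm)^{-j})$ and acting on at most $j+1$ sites. This gives the norm bound. Theorem 3.3, with $2m$ sites and $k=j+1$, implements $e^{\Omega_j}$.

*Projector grid.* Regard a system in basis state $|y\rangle$ as a particle in *cell* $y\in[D]$. Then $\Phi_{gs}$ moves particles $g$ and $s$ from a common cell $y$ to any common cell $y'$, with amplitude $1/D$. Let $Q$ project onto basis states with at most $\ell$ probes and at most $\ell$ samples in each cell.

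Apply a design unitary $U$ to every sample and $\bar U$ to every probe. This *twirl* commutes with all $\Phi_{gs}$. For any input, Markov's inequality applied to $k$-subsets of particles shows that the twirled state violates $Q$ with probability at most
$$2D\binom mk\frac{2\,k!}{D^k}\Big/\binom\ell k\lesssim DL^{-k}.\tag{1}$$
This is negligible. In particular, an operator $\mathcal C$ that commutes with the twirl satisfies $\|\mathcal C\|\le\|\mathcal CQ\|+\frac12\|\mathcal C\|$.

Group the terms of a connected sum by their sequence of moves $y_1\to y_1',\dots,y_j\to y_j'$. These moves form a connected graph on the cells, because the moves of each particle form a walk. Hence there are $O(D^{j+1})$ groups.

On inputs in the range of $Q$, each move has $O(\ell^2)$ choices of particles, both forwards and backwards. Each group thus has absolute row and column sums $O((\varphi\ell^2/D)^j)=O((LD)^{-j})$. It follows that $\|\mathcal C\|\lesssim DL^{-j}\le mL^{-j}$.

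To implement $e^{\Omega_j}$, twirl and pass to the representation in which each cell stores a sorted list of its particles' indices and control bits. Sorting computes this bijection and its inverse with $\widetilde O(D\ell)$ gates. By (1), covariance and Duhamel's formula, replacing $\Omega_j$ by $Q\Omega_jQ$ causes negligible error on average over $U$.

Each group in $Q\Omega_jQ$ acts on at most $j+1$ cells. To block-encode it:

1. Prepare a uniform superposition of the $2j$ source positions in the lists.
2. Perform the moves reversibly, replacing source positions by target positions and flagging invalid moves or final overflow.
3. Rotate an ancilla by the rescaled coefficient, and undo the uniform preparation.

This uses $\widetilde O(\ell)$ gates and has normalization $O((LD)^{-j})$. Theorem 3.3 on $D$ sites now costs $\preceq D\ell\preceq m$. Finally, undo the change of representation and the twirl. ∎

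## 4 Estimator for Smooth Functionals

**Theorem 4.1.** *For every $\gamma>0$ there is an $R$ such that the following holds. If $g$ is $(a,b,A)$-smooth, with cost $S$ at accuracy $\varepsilon$, then $\operatorname{tr}g(\rho)$ can be estimated within $\varepsilon$, with probability $2/3$, using $O(S^{1+\gamma})$ copies and time $O(S^{1+\gamma}\log d)$.*

It suffices to achieve error $O(\varepsilon)$. Scale so that $\varepsilon=1$. Increasing $A$ if necessary, we may assume that $A\ge1$ and that $S=pA^2/b^2$ is large, where $p=p(a)$. Put
$$N=L^{10}S,\qquad X=Na,\qquad\theta=\frac L{Nb},\qquad\Delta=\sqrt L .$$
Then
$$pN\theta^2=L^{-8}A^{-2},\qquad X\theta\ge L.\tag{2}$$
We distinguish two cases.

- **Swap case, $da\ge1$.** Let $G(x)=h(x/N)$, $B=A/a$ and $D=0$.
- **Projector case, $da<1$.** Let $G(x)=g(x/N)$ and $B=A$. Let $D$ be a power of two in $[Ld,2Ld)$, and embed the samples in $\mathbb C^D$. By (2), $DX\theta^2\le2L^{-7}A^{-2}$ and $D\theta\le2L^{-8}$.

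In both cases $|G^{(j)}|\lesssim B(Nb)^{-j}$, and $A,B,D,1/b$ are polynomially bounded in $S$.

### 4.1 Expansion in exponentials

Define
$$z_u=\frac i{u-iD/2},\qquad\mathcal U=\{u\in\Delta\mathbb Z:\ 1/\theta\le|u|\le LX\}.$$
For real $u$ we have $\operatorname{Re}z_u=-D|z_u|^2/2$.

**Lemma 4.2.** *For any constant $k_0$ and large enough $R$, there are coefficients $\mu_u$ such that*
$$G^{(k)}(x)-\sum_{u\in\mathcal U}\mu_uz_u^ke^{z_ux}$$
*is negligible for $0\le x\le N$ and $0\le k\le k_0$. Moreover $|\mu_u|\lesssim\Delta BX\theta^2$ and $\|\mu\|_1\lesssim B\sqrt{X\theta}$.*

*Proof.* Add to $G$ a function supported in $[-2X,-X]$, with $j$-th derivative $O(BX^{-j})$, so that its first $R$ moments vanish. This does not change $G$ on $x\ge0$. Let $\hat G(z)=\int G(x)e^{-zx}dx$. For $|\operatorname{Re}z|\lesssim1/X$, integration by parts and Taylor expansion give
$$|\hat G(z)|\lesssim BX\min\{1,\ (|z|Nb)^{-R},\ (|z|X)^R\}.\tag{3}$$

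Start from the inversion formula $G^{(k)}(x)=\frac1{2\pi i}\int_{i\mathbb R}\hat G(z)z^ke^{zx}dz$. By (3), the ranges $|z|\gtrsim\theta$ and $|z|\lesssim1/(LX)$ contribute negligibly. Move the two remaining segments onto the curve $z_u$, which lies in $-1/X\le\operatorname{Re}z\le0$. The connecting segments also contribute negligibly. Since $dz_u=iz_u^2\,du$ and the orientation is reversed, up to negligible error
$$G^{(k)}(x)=-\frac1{2\pi}\int_{1/\theta\le|u|\le LX}\hat G(z_u)\,z_u^{k+2}e^{z_ux}\,du .$$

For complex $u$ within $L/4$ of this domain, (2) gives $|\operatorname{Re}z_u|\lesssim1/X$ and $\operatorname{Re}z_u\lesssim1/N$. There the integrand is analytic and polynomially bounded, and it is negligible near the endpoints. By Cauchy's estimates and the Euler–Maclaurin formula of order $j$, replacing the integral by a sum with mesh $\Delta$ costs $\operatorname{poly}(S)(\Delta/L)^j$, plus negligible boundary terms. We may therefore take
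$$\mu_u=-\Delta z_u^2\hat G(z_u)/2\pi .$$
The bound on $|\mu_u|$ follows from (3).

For the last bound, cover the points $z_u$ by $O(X\theta)$ squares of side $1/X$. Within each square, $\sum\Delta|z_u|^2\lesssim1/X$. By the mean value inequality and Plancherel's theorem, the maxima of $|\hat G|^2$ over these squares sum to $O(X\|G\|_2^2)=O(X^2B^2)$. Now apply Cauchy–Schwarz. ∎

### 4.2 The observable

Let samples arrive according to a rate-one Poisson process on $[0,N]$, and let $M$ be their number. Define operators on the samples by tracing out a probe, labelled $0$:
$$Y_z=\operatorname{tr}_0\prod_s(I+zD\Phi_{0s})\quad\text{(projector case)},$$
$$Y_z=\mathbb E_t\operatorname{tr}_0\Big(\rho_0\prod_s(I+zP_{0s})\Big)\quad\text{(swap case)}.$$
In the swap case, the product starts at a uniform time $t$ and goes once around $[0,N]$ cyclically.

Put $Y=\sum_u\mu_uY_{z_u}$. Below, $\mathbb E$ denotes expectation over the arrivals and in the state $\rho^{\otimes M}$.

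**Lemma 4.3.** $\mathbb E\,(\operatorname{Re}Y-\operatorname{tr}g(\rho))^2\lesssim1$.

*Proof.* Let $\Psi_k(x)=\sum_u\mu_uz_u^ke^{z_ux}$, multiplied by $x/N$ in the swap case. For $0<t_1<\dots<t_k<N$, let $y_1,\dots,y_k$ be the cyclic gaps, with $y_k$ the one that wraps around. Let $\nu_k$ be the image of the measure $\lambda_{i_1}\cdots\lambda_{i_k}\,dt_1\cdots dt_k$, on indices and times, under $x=\sum_j\lambda_{i_j}y_j$. We claim that
$$\mathbb EY=\sum_i\Psi_0(N\lambda_i),\qquad\mathbb E|Y-\mathbb EY|^2=\sum_{k\ge1}\int|\Psi_k|^2d\nu_k.\tag{4}$$

Work in an eigenbasis of $\rho$, conjugated on the probe in the projector case. Both $P$ and $D\Phi$ have the form $\sum_{ij}|i\rangle\langle j|\otimes F_{ij}$, with $F_{ij}=|j\rangle\langle i|$ or $|i\rangle\langle j|$ respectively. These operators have means $\delta_{ij}\lambda_i$. They are orthogonal for the inner product $\operatorname{tr}(\rho F^\dagger F')$, with squared norms $\lambda_i$ or $\lambda_j$ respectively.

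Let $Y_{z,\sigma}$ be the plain probe trace of the product, with $e^{\sigma y\rho}$ inserted on the probe in each gap of length $y$. Averaging over the Poisson process gives
$$\mathbb E\,Y_{z',\sigma'}^\dagger Y_{z,\sigma}=\operatorname{tr}\exp N\Big(\overline{(z'+\sigma')}\,\rho\otimes I+(z+\sigma)I\otimes\rho+\bar z'z\sum_{ij}\|F_{ij}\|^2|ii\rangle\langle jj|\Big).$$
Expand in the last summand by the Dyson series. The zeroth term is the product of the means. The $k$-th term is
$$\int\overline{z'^{\,k}e^{(z'+\sigma')x}}\;z^ke^{(z+\sigma)x}\,d\nu_k .$$
We have $Y_z=Y_{z,0}$ in the projector case, and $Y_z=N^{-1}\partial_\sigma Y_{z,\sigma}|_{\sigma=0}$ in the swap case. This proves (4).

The measure $\nu_k$ has mass $N^k/k!$. It also satisfies
$$\int e^{-x/\xi}d\nu_k\le(d\xi)^k\qquad(\xi>0).\tag{5}$$
Indeed, integrating $t_1$ with the gaps fixed gives a factor $y_k$, and $y_k\sum_i\lambda_ie^{-\lambda_iy_k/\xi}\le d\xi$. Each other gap contributes at most $\int_0^\infty\sum_i\lambda_ie^{-\lambda_iy/\xi}dy\le d\xi$.

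Every $k$ satisfies $\int|\Psi_k|^2d\nu_k\le\|\mu\|_1^2L^{-k}$. In the swap case this follows from $N\theta^2\le1/L$. In the projector case, use Minkowski's inequality and (5) with $1/\xi=D|z_u|^2$. So the terms with $k>k_0$ sum to $O(1)$, for a suitable constant $k_0$.

For $k\le k_0$, Lemma 4.2 gives $|\Psi_k|\lesssim A(Nb)^{-k}\mathbf 1_{x\le X}$, up to negligible error. Also $\nu_k([0,X])\lesssim(pN)^k$, by the mass bound or by (5). These terms therefore contribute
$$\lesssim A^2\sum_{k\ge1}\Big(\frac p{Nb^2}\Big)^k\lesssim1.$$

Lemma 4.2 also shows that the bias is negligible. Finally, $Y$ is a combination of permutations multiplied by diagonal operators, so it commutes with $\rho^{\otimes M}$. Hence $Y^\dagger$ has the same variance as $Y$, and the lemma follows. ∎

From now on we average $Y$ over the arrival times, given $M$. By convexity, Lemma 4.3 still holds. The starting position in the swap case becomes uniform on $\{0,\dots,M\}$. We abort if $M>2N$, which has negligible probability.

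### 4.3 Measuring the observable

We use the scheme of Section 3.1, with one agent for each $u\in\mathcal U$.

**Projector case.** The workspace is a probe maximally entangled with a reference. The gate $I+z_uD\Phi$ is unitary, of the form $e^{i\theta_u\Phi}$ with $|\theta_u|\le D\theta$. The unitary $\Pi$ applies the grid of all flagged probes. Set $w_u=D|\mu_u|$.

**Swap case.** Agent $u$ owns $r_u=1+\lfloor|\mu_u|\,\|\mu\|_1\rfloor$ extra copies of $\rho$, which belong to the target system. Its workspace holds uniform superpositions of an index in $[r_u]$ and of a starting position $j$. The gate is $(I+z_uP)/\sqrt{1+u^{-2}}=e^{i\theta_uP}$, with $|\theta_u|\le\theta$. The unitary $\Pi$ does the following for the flagged agents:

1. Move each indexed copy into its agent's probe position.
2. Apply the grid with intervals $(j,M]$, and then the grid with intervals $[1,j]$.
3. Move the copies back.

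Set $w_u=|\mu_u|(1+u^{-2})^{M/2}\lesssim|\mu_u|$.

In both cases, $\Pi$ also multiplies by the phase of $\mu_u$ for each flagged $u$. By (2) and Lemma 4.2, $w_u\le1$.

In the projector case, $H=\operatorname{Re}Y$. In the swap case, $H-\operatorname{Re}Y$ is a sum of one term per extra copy, each with zero partial expectation over that copy. These terms are orthogonal, so their sum has second moment at most $4\sum_uw_u^2/r_u\lesssim1$. In both cases, then,
$$\mathbb E\,(H-\operatorname{tr}g(\rho))^2\lesssim1.\tag{6}$$

*Proof of Theorem 4.1.* Let $W=\sum_uw_u\ge\|H\|$. Phase estimation measures $H$ within $O(1)$, with probability $0.99$, using controlled $e^{itH}$ at $O(\log S)$ times $t\le1$. By (6) and Chebyshev's inequality, this gives the required estimate.

By Lemma 3.1(a) and Lemma 4.4 below, each evolution takes $O(L)$ pulses and has negligible error. By Lemma 3.1(b), the probability of at least $r$ flagged agents is at most $(O(s^2W))^r/r!$. We may thus assume that at most $W+L$ agents are flagged. Route their probes, in order, to a buffer and apply Lemma 3.4.

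In the swap case,
$$W\lesssim\frac Aa\sqrt{\frac{La}b}=\sqrt{\frac{LSb}a}\preceq\sqrt S,\qquad m\asymp L^8Sb\ge\sqrt S .$$
The number of extra copies is $O(|\mathcal U|+\|\mu\|_1^2)\preceq S$.

In the projector case,
$$W\lesssim DA\sqrt{\frac{La}b}\preceq\sqrt{dSb}\le\sqrt{\frac D\theta}\preceq m .$$

In both cases $W+L\preceq m\preceq S$ and $M,|\mathcal U|\preceq S$. Hence a pulse costs $\preceq S\log d$ gates. ∎

The commutator bound used above is where the Yang–Baxter equation enters.

**Lemma 4.4.** *For these agents, every nested commutator of $O(1)$ operators $\mathcal X_\zeta,\mathcal Y_\zeta$ with $|\zeta|=1$ has norm $O(|\mathcal U|)$.*

*Proof.* Let $T_u^I$ be the ordered product of the gates of probe $u$ over an interval $I$. For $u\ne v$, put $\mathcal R=(u-v)+iP_{uv}$. With $(T,T')$ a suitable ordering of $(T_u^I,T_v^I)$,
$$\mathcal R\,TT'=T'T\,\mathcal R.$$
For one sample this is Yang's identity [Yan67] in the swap case, and its partial transpose in the projector case. It extends to intervals by multiplication. It also gives $T'^{-1}\mathcal RT=T\mathcal RT'^{-1}$.

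These identities and their adjoints express each commutator $[T^{\pm1},T'^{\pm1}]$ as $\pm i/(u-v)$ times a difference of two products of the same two operators and $P_{uv}$. For unequal intervals, split each operator into the part on their intersection and two outer parts. The outer parts commute with all parts belonging to the other probe.

*Words.* A *word* on a set $J$ of agents is a product of letters of two kinds:

- *private letters*, which are contractions on the registers and copies owned by $J$;
- *stream letters* $(T_u^I)^{\pm1}$, where $u\in J$ and the possibly empty interval $I$ is controlled by the flags and starting positions of $J$.

The size $|Z|$ of a word $Z$ is $|J|$ plus its number of stream letters.

Consider two words on disjoint sets. By the Leibniz rule, their commutator is a sum of two words for each pair of stream letters. These have coefficients of modulus $1/|u-v|$, and four more stream letters than the product of the original words. Note that
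$$\delta:=\max_u\sum_{v\ne u}\frac1{|u-v|}\lesssim\frac{\log S}{\sqrt L}.$$

Call an expansion $\sum_Za_ZZ$ *tame* if, for every fixed $j$,
$$\max_u\sum_{Z:\,u\in J(Z)}|a_Z|\,|Z|^j\lesssim1 .$$
A tame operator has norm $O(|\mathcal U|)$.

The commutator of two tame operators is tame. To check this, fix the word that contains the prescribed agent. The other word either contains one of its agents, or is linked to one of its stream letters by a factor $1/|u-v|$. In either case, summing over the other word costs only a power of the size of the first.

*Conjugation by $\Pi$.* Clearly $\mathcal X_\zeta$ is tame. To treat $\mathcal Y_\zeta$, note that $\Pi$ consists of single-agent private unitaries and at most two layers, each with one stream letter per agent. Conjugate a single-agent term by these letters in turn.

If the agent of the letter $T$ is already in $J(Z)$, keep $T^\dagger ZT$ as one word. Otherwise write
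$$T^\dagger ZT=Z+T^\dagger[Z,T].$$
Choosing a term of the commutator is an *event*. An event consumes one existing stream letter, adds one new agent, and creates $O(1)$ stream letters, counting those the new agent adds in a later layer.

A history with $r$ events is thus encoded by a rooted tree of bounded branching. The tree records which letter each event consumes, its layer, and which of the two terms it selects. Together with the agents at its $r+1$ nodes, it determines the history, because agents and layers fix the order of events.

There are at most $C^r$ such trees, for an absolute constant $C$. For each, the coefficient is bounded by the product of $1/|u-v|$ over the edges of a tree on the agents. With the agent at any one node fixed, these products sum to at most $\delta^r$. The word has size $O(r+1)$, and
$$\sum_{r\ge0}(r+1)^{j+1}(C\delta)^r\lesssim1.$$
So $\mathcal Y_\zeta$ is tame, and the lemma follows. ∎

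### 4.4 An eigenvalue close to one

Near $t=1$, a functional can have finer structure than Theorem 4.1 resolves. Only one eigenvalue can lie there, so we estimate it directly.

**Lemma 4.5.** *With $\widetilde O(n)$ copies and time $\widetilde O(n)\log d$, one can, with probability $0.9$, either correctly report that $\lambda_1<0.99$ or estimate $\sqrt{1-\lambda_1}$ within $O(n^{-1/2})$.*

*Proof.* Put $q=1-\lambda_1$. A swap test rejects with probability between $q/2$ and $q$. So $O(n)$ tests give, with probability $0.99$, a number $\tilde q$ with
$$\max\{q,1/n\}\le\tilde q\le4(q+1/n).$$
If $\tilde q>0.05$, report that $\lambda_1<0.99$.

Otherwise, apply $e^{i\varphi(I-P)/2}$ between one copy and each of $n$ fresh copies. This unitary has expectation
$$\sum_i\lambda_i\Big(1+(e^{i\varphi}-1)\frac{1-\lambda_i}2\Big)^n .$$
The expectation is within $2q$ of the characteristic function of $\mathrm{Bin}(n,q/2)$, which is within $nq\varphi^2/4$ of $e^{in\varphi q/2}$. For $\varphi\le\varphi_*=1/(2\sqrt{n\tilde q})$, the total deviation is less than $0.17$.

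Use $O(\log n)$ Hadamard tests at each of $\varphi_*,\varphi_*/2,\dots$, down to a value below $1/n$. They determine each phase $n\varphi q/2$ modulo $2\pi$ within $\pi/6$. Unwrapping from the smallest $\varphi$ gives $q$ within $O(\sqrt{\tilde q/n})$, and hence $\sqrt q$ within $O(n^{-1/2})$. ∎

## 5 Structure of Functionals with Low Sample Complexity

In this section $f,d,n,\varepsilon$ satisfy the hypothesis of Theorem 1.1, and $n$ is large. Put
$$L=n^\gamma,\qquad n'=nL^2,\qquad m(t)=\min\{d,1/t\},\qquad F(\lambda)=\sum_if(\lambda_i).$$
Thus $p(t)=t\,m(t)$.

**Theorem 5.1.** *For every constant $R$, we can write $f=f_{\rm aff}+f_{\rm top}+\sum_ig_i+e$ on $[0,1]$, where:*

1. *$f_{\rm aff}$ is affine and $|e(t)|\lesssim\varepsilon(t+1/d)$;*
2. *there are $O(\log^2n)$ functions $g_i$, each smooth in the sense of Definition 2.1, with cost $O(n')$ at accuracy $\varepsilon$;*
3. *$f_{\rm top}$ vanishes on $[0,0.99]$, and $|f_{\rm top}(t)-f_{\rm top}(s)|\lesssim\varepsilon\big(1+\sqrt n\,|\sqrt{1-t}-\sqrt{1-s}|\big)$.*

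We first exhibit spectra that $n$ copies cannot tell apart, and then deduce regularity of $f$.

### 5.1 Indistinguishable spectra

Let $\sigma_\lambda$ be the state obtained by rotating $\operatorname{diag}(\lambda)$ by a Haar-random unitary and taking $\mathrm{Poisson}(2n)$ copies. The assumed estimator succeeds on $\sigma_\lambda$ with probability at least $0.66$. Hence
$$\|\sigma_\lambda-\sigma_{\lambda'}\|_1\le\tfrac12\quad\Longrightarrow\quad|F(\lambda)-F(\lambda')|\le2\varepsilon.\tag{7}$$
Spectra need not be sorted in this section.

**Lemma 5.2.** *(a) $|F(\lambda)-F(\lambda')|\lesssim\varepsilon\big(1+\sqrt n\,\|\sqrt\lambda-\sqrt{\lambda'}\|_2\big)$.*

*(b) Let $r,J$ be constants. Suppose that $\lambda'$ is obtained from $\lambda$ by replacing $r$ entries $y$ by $r$ entries $y'$ with the same first $J$ power sums. Suppose that all these entries are within $\beta$ of $x$, and that $k\ge1$ other entries equal $x$. If $\eta=\beta\sqrt{n/(kx)}$ is sufficiently small, then*
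$$\|\sigma_\lambda-\sigma_{\lambda'}\|_1\lesssim\eta^{J+1}\,\|y-y'\|_\infty/\beta .$$

*Proof.* (a) Before rotation, the two Poissonized states have fidelity $\exp(-n\|\sqrt\lambda-\sqrt{\lambda'}\|_2^2)$. Divide the great-circle arc from $\sqrt\lambda$ to $\sqrt{\lambda'}$ into steps of length at most $c/\sqrt n$, and apply (7) to each step.

(b) It suffices to compare the Poissonized, Haar-averaged states of the block of dimension $k+r$. A common channel recovers $\sigma_\lambda$ and $\sigma_{\lambda'}$ from them, by shuffling in copies of the remaining part and rotating again.

Let $\Gamma(\Theta)$ be the Poissonized state of the block $xI+\Theta$. A direct computation gives
$$\operatorname{tr}\big(\Gamma(\Theta)\Gamma(\Theta')\Gamma(0)^{-1}\big)=\exp\big(2n\operatorname{tr}(\Theta\Theta')/x\big).$$
Take $\Theta=\operatorname{diag}(y-x,0)$ and $\Theta'=\operatorname{diag}(y'-x,0)$, and let $\mathcal T$ denote Haar averaging. By Cauchy–Schwarz, the squared trace norm of the difference is at most
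$$\sum_j\frac{(2n/x)^j}{j!}\big\|\mathcal T(\Theta^{\otimes j}-\Theta'^{\otimes j})\big\|_2^2=\sum_\pi\frac{(2n/x)^{|\pi|}\,(s_\pi(\Theta)-s_\pi(\Theta'))^2}{\prod_{(i,l)\in\pi}(k+r+l-i)} .$$
Here $\pi$ ranges over partitions and $s_\pi$ is the Schur polynomial. The equality follows from Schur–Weyl duality and the hook-content formula.

Terms with $|\pi|\le J$ vanish because the power sums agree. Terms with more than $r$ rows vanish because $\Theta,\Theta'$ have rank at most $r$. Each remaining factor in the denominator exceeds $k$. Finally,
$$\sum_{|\pi|=j}|s_\pi(\Theta)-s_\pi(\Theta')|\le\|\Theta^{\otimes j}-\Theta'^{\otimes j}\|_1\le j(r\beta)^j\,\|y-y'\|_\infty/\beta .$$
Summing over $j>J$ gives the claim. ∎

### 5.2 Regularity

**Lemma 5.3.** *After subtracting an affine function from $f$, we have $f(0)=0$ and*
$$|f(t)-f(s)|\lesssim\frac\varepsilon{m(t)}+\varepsilon(t-s)\sqrt{\frac n{p(t)}}\qquad(0\le s<t\le0.998),\tag{8}$$
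$$|f(t)-f(s)|\lesssim\varepsilon\big(1+\sqrt n\,|\sqrt{1-t}-\sqrt{1-s}|\big)\qquad(0.99\le s,t\le1).\tag{9}$$

*Proof.* For $d=2$, we replace $f(t)$ throughout the paper by $(f(t)+f(1-t))/2$, which leaves $F$ unchanged. Both bounds then follow from Lemma 5.2(a).

Let $d\ge3$. Put $c=0.001$, $y_0=n^{-1/2}$ and $\delta(y)=f(c+y)-f(c)$. In the spectra below, $*$ is one entry carrying the remaining mass. Comparing $(c+y+y',c,*)$ with $(c+y,c+y',*)$ gives
$$\delta(y+y')=\delta(y)+\delta(y')+O(\varepsilon)\qquad(0\le y\le c,\ 0\le y'\le y_0).$$
Subtract an affine function so that $f(0)=\delta(y_0)=0$. Let $b_*=\sup_{[0,y_0]}|\delta|$, which is finite.

For $y\le y_0/2$, doubling gives $|\delta(y)|\le b_*/2+O(\varepsilon)$. For $y_0/2<y\le y_0$, use $\delta(y)=-\delta(y_0-y)+O(\varepsilon)$. Hence $b_*\lesssim\varepsilon$, and so $|\delta(y)|\lesssim\varepsilon(1+\sqrt n\,y)$ for $y\le c$.

For $t\le c$, put $j=\min\{d-2,\lfloor c/t\rfloor\}\asymp m(t)$. Compare the spectra
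$$(\underbrace{t,\dots,t}_j,\ c,\ *)\qquad\text{and}\qquad(\underbrace{s,\dots,s}_j,\ c+j(t-s),\ *).$$
Lemma 5.2(a) and the bound on $\delta$ give $j|f(t)-f(s)|\lesssim\varepsilon(1+(t-s)\sqrt{nj/t})$, which is (8). For $t>c$, use $j=1$ and split $[s,t]$ into $\lceil(t-s)/c\rceil$ equal steps.

For (9), compare $(t,1-t)$ with $(s,1-s)$, and apply (8) to the small entries. ∎

Define the resolution at scale $a$, and the smallest scale, by
$$b(a)=\sqrt{p(a)/n'},\qquad a_0=\min\{1/\sqrt{n'},\ d/n'\}.$$
Then $b(a_0)=a_0$. For $a\ge a_0$ we have $b(a)\le a$ and $m(a)\le n'$. Fix a constant $J$ with $L^J\ge n'$.

**Lemma 5.4.** *(a) Let $a_0\le a\le4$, and let $I\subseteq[0,0.998]$ be an interval contained in an $O(b(a))$-neighborhood of some $x\in[a/4,a]$. Then $f$ is within $O(\varepsilon/m(a))$ of a polynomial of degree at most $J$ on $I$.*

*(b) Some polynomial $P_0$ of degree at most $J$, with $P_0(0)=0$, satisfies $|f(t)-P_0(t)|\lesssim\varepsilon/m(t)$ on $[0,a_0]$.*

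*Proof.* (a) Put $k=\lfloor c_1m(a)\rfloor$, for a small constant $c_1$. If $k=0$, then $m(a)=O(1)$, and a constant polynomial works by (8).

Otherwise, take equally spaced points $t_0,\dots,t_{J+1}\in I$, and give $t_i$ multiplicity $\binom{J+1}i$. The even-indexed and odd-indexed points form two multisets of size $2^J$ with the same first $J$ power sums.

Form a spectrum from $k$ copies of the even multiset, $k$ entries equal to $x$, and one entry carrying the remaining mass. For small $c_1$, this fits within dimension $d$ and mass $1$. Replace the even multisets by odd ones, one at a time.

Lemma 5.2(b) applies with $\eta\asymp1/L$, so the total distance is $O(kL^{-J-1})\le\frac12$. By (7), the corresponding difference of $f$ of order $J+1$ is at most $2\varepsilon/k$ in absolute value. Whitney's theorem gives (a).

(b) Take the polynomial from (a) on $[0,(J+1)a_0]$, and subtract its value at $0$. Call the result $P_0$, and put $e_0=f-P_0$. On this interval $|e_0|\lesssim\varepsilon/m(a_0)$.

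Fix $t\in(0,a_0]$, and put $q=\lfloor c_2m(t)/m(a_0)\rfloor$ for a small constant $c_2$. If $q=0$, we are done. Otherwise $m(a_0)=1/a_0$ is large and $qt\le c_2a_0$.

The map from $J$ points to their first $J$ power sums has an invertible Jacobian at $(1,\dots,J)$. By the inverse function theorem, there are tuples $v^{(0)}=(a_0,2a_0,\dots,Ja_0),v^{(1)},\dots,v^{(q)}$ in our interval, with consecutive tuples at distance $O(t)$, such that the multisets
$$(\underbrace{t,\dots,t}_i,\ \underbrace{0,\dots,0}_{q-i},\ v^{(i)}),\qquad0\le i\le q,$$
all have the same first $J$ power sums.

Use $k=\lfloor c_1m(a_0)\rfloor$ such multisets, $k$ entries equal to $a_0$, and one entry for the remaining mass. Again this fits if $c_1$ is small. Moving all the multisets from $i=0$ to $i=q$ takes $kq$ steps, each changing $J+1$ entries. By Lemma 5.2(b), the total distance is $O(kqL^{-J-1}t/a_0)\le\frac12$.

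The contribution of $P_0$ cancels, so (7) gives
$$k\,\Big|q\,e_0(t)+\sum_l\big(e_0(v_l^{(q)})-e_0(v_l^{(0)})\big)\Big|\le2\varepsilon .$$
Thus $|e_0(t)|\lesssim\varepsilon/(q\,m(a_0))\lesssim\varepsilon/m(t)$. ∎

### 5.3 The decomposition

*Proof of Theorem 5.1.* Subtract the affine function of Lemma 5.3. Choose a smooth partition of unity $1=\chi_{\rm top}+\sum_a\chi_a$ on $[0,1]$, with $a=2^ia_0<4$, such that:

- $\chi_{\rm top}$ vanishes on $[0,0.99]$;
- $\chi_{a_0}$ is supported in $[-a_0,a_0]$;
- every other $\chi_a$ is supported in $[a/4,a]\cap[0,0.995]$;
- $|\chi_a^{(j)}|\lesssim a^{-j}$.

Put $f_{\rm top}=\chi_{\rm top}f$. Item 3 follows from (9) and the bound $|f|\lesssim\varepsilon\sqrt n$, which is a consequence of Lemma 5.3.

At the lowest scale, use $\chi_{a_0}P_0$. By (8) and Lemma 5.4(b), $|P_0|\lesssim\varepsilon$ on $[0,a_0]$. Since $P_0(0)=0$, this piece is $(a_0,a_0,O(\varepsilon))$-smooth. Its cost is $O(n')$.

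For $a>a_0$, write $b=b(a)$. Glue the polynomials of Lemma 5.4(a) with a smooth partition of unity at scale $b$. The resulting function $\phi_a$ is within $O(\varepsilon/m(a))$ of $f$ on the support of $\chi_a$.

By (8), $f$ has size $O(\varepsilon a/b)$ there, and varies by $O(\varepsilon)$ over distances $O(b)$. Each local polynomial therefore differs by $O(\varepsilon)$ from a nearby value of $f$. It follows that $g=\chi_a\phi_a$ satisfies
$$|g|\lesssim\varepsilon a/b,\qquad|g^{(j)}|\lesssim\varepsilon b^{-j}\quad(1\le j\le R).$$

For $\beta=b,2b,4b,\ldots\le a$, let $g_\beta$ be the convolution of $g$ with a smooth mollifier of radius $\beta/8$. Write $g$ as the sum of $g-g_b$, the differences $g_\beta-g_{2\beta}$, and the last $g_\beta$.

The piece at scale $\beta$ is supported in $[a/8,2a]$, and its $j$-th derivative is $O(\varepsilon(\beta/b)\beta^{-j})$ for $0\le j\le R$. So it is $(2a,\beta,O(\varepsilon\beta/b))$-smooth, with cost
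$$O\big(p(a)\,\beta^{-2}(\beta/b)^2\big)=O(n').$$

There are $O(\log^2n)$ pieces in all. The remainder is $e=\chi_{a_0}(f-P_0)+\sum_{a>a_0}\chi_a(f-\phi_a)$, which satisfies $|e(t)|\lesssim\varepsilon/m(t)\le\varepsilon(t+1/d)$. ∎

## References

- [AISW20] J. Acharya, I. Issa, N. Shende, A. Wagner. Estimating quantum entropy. *IEEE J. Sel. Areas Inf. Theory*, 2020.
- [BBG+13] R. Beals et al. Efficient distributed quantum computing. *Proc. R. Soc. A*, 2013.
- [BHH16] F. Brandão, A. Harrow, M. Horodecki. Local random quantum circuits are approximate polynomial-designs. *Commun. Math. Phys.*, 2016.
- [CGM+09] R. Cleve, D. Gottesman, M. Mosca, R. Somma, D. Yonge-Mallo. Efficient discrete-time simulations of continuous-time quantum query algorithms. *STOC*, 2009.
- [CGW26] Z. Chen, M. Gao, Q. Wang. Optimal von Neumann entropy estimation. arXiv:2608.11151.
- [CST+21] A. Childs, Y. Su, M. Tran, N. Wiebe, S. Zhu. Theory of Trotter error with commutator scaling. *Phys. Rev. X*, 2021.
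- [CW13] A. Childs, N. Wiebe. Product formulas for exponentials of commutators. *J. Math. Phys.*, 2013.
- [CW26] K. Chen, Q. Wang. Nearly sample-optimal estimators for quantum Rényi and Tsallis entropies. arXiv:2608.18070.
- [FOW26] M. Fanizza, R. O'Donnell, C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.
- [GB10] M. Guţă, C. Butucea. Quantum U-statistics. *J. Math. Phys.*, 2010.
- [HJW18] Y. Han, J. Jiao, T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*, 2018.
- [LMR14] S. Lloyd, M. Mohseni, P. Rebentrost. Quantum principal component analysis. *Nature Physics*, 2014.
- [OW21] R. O'Donnell, J. Wright. Quantum spectrum testing. *Commun. Math. Phys.*, 2021.
- [RRZ26] J. Rajakumar, D. Rathore, L. Zhou. An efficient quantum Fourier transform over the symmetric group. arXiv:2612.17325.
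- [SM00] A. Sørensen, K. Mølmer. Entanglement and quantum computation with ions in thermal motion. *Phys. Rev. A*, 2000.
- [Wan26] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.
- [Whi59] H. Whitney. On bounded functions with bounded $n$th differences. *Proc. Amer. Math. Soc.*, 1959.
- [WY16] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
- [WZ24] Q. Wang, Z. Zhang. Time-efficient quantum entropy estimator via samplizer. *ESA*, 2024; full version on arXiv.
- [Yan67] C. N. Yang. Some exact results for the many-body problem in one dimension with repulsive delta-function interaction. *Phys. Rev. Lett.*, 1967.
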